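# Image manifolds which are isometric to each other

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Grimes studied when a manifold of images with edges is isometric to Euclidean space, so that Isomap can recover its parametrization. We study what can be recovered by any procedure that sees only the $L^2$ distances between images. Once an object articulates with at least three parameters, these distances determine the images themselves. Specifically, take two real-analytic families of shapes, blurred at scale $h$. If their images can be paired so that squared distances agree to within $o(h^{3/2})$, then in the limit a single rigid motion of the plane carries every shape to its partner. We assume no flatness, convexity, group structure or genericity, and the pairings need not be continuous.

The result extends, object by object, to scenes with occlusion. It also covers shaded objects and gives consistent reconstruction from finitely many digital images. Under an additional nondegeneracy condition, we give an explicit inversion formula. Two parameters are not enough, and for scenes the precision $o(h^{3/2})$ cannot be weakened to $O(h^{3/2})$.

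**Keywords:** Manifolds of Articulated Images; Isometry; Rigidity; Occlusion; Covariogram.

## 1 Introduction

Isomap [2], Locally Linear Embedding [3] and Hessian Eigenmaps [4] all try to discover the parameters behind a collection of unlabeled images. Their output depends only on the matrix of distances between the images. One may shuffle the pixels, or mix them by an orthogonal matrix, without changing the result.

Donoho and Grimes [1] asked whether Isomap finds the true parameters. They modeled an image as a function on the plane, smoothed its edges at scale $h$, and obtained a Riemannian metric on parameter space as $h\to0$. This metric is Euclidean for translations of symmetric objects, for pivots, and for horizons. They also reported failures, including morphing ellipses, perspective transformations and occluding objects.

### 1.1 Beyond Isomap

Such a failure could be due to the procedure, or to a lack of information in its input. To tell which, we need to answer the following.

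> **Question:** Do the distances between unlabeled images determine the articulation that produced them?

There are several reasons for doubt.

- *Fourier phases.* Changing the Fourier phases of all images in the same way preserves every distance at every resolution.
- *Deformations of the plane.* An area-preserving diffeomorphism keeps images black and white and preserves all unblurred distances, while changing every shape.
- *Loss of shape.* Very different objects can generate the same Riemannian manifold; see Section 4.1.

The closest mathematical results concern translations. There the distances are equivalent to the covariogram $\theta\mapsto|B\cap(B+\theta)|$. This determines a planar convex body, among convex bodies, up to translation and point reflection [5, 6]. The use of a near-tangency to read off curvature comes from that literature; see [5] and [7, Proposition 3.1]. In those works the articulation and its parameters are known, and only the shape is sought. Here all three are unknown.

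Wakin, Donoho, Choi and Baraniuk [8] described the scale-dependent tangent vectors of image manifolds, which are the probes we use. Beaudett, Liang and Srivastava [9] found experimentally that the shapes of pose manifolds often cluster by object class. Methods for undoing an unknown pixel permutation [10], or an unknown linear mixing [11], rely on statistical properties such as local correlation and stationarity. We know of no earlier uniqueness theorem for general articulations.

### 1.2 Results

We answer the Question affirmatively for analytic articulations with at least three parameters.

- For a single object, the distances determine the whole family of shapes up to one rigid motion of the plane (Theorem 3.1).
- In a scene with occlusion, they determine every visible outline having three degrees of freedom, including its hidden part (Theorem 3.2).
- Under a nondegeneracy condition, an explicit formula gives the curvature of the outline (Theorem 3.3).
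- Recovery persists for finite samples of digital images and for shaded objects (Theorems 5.1 and 5.2).

Thus position, orientation, scale and aspect ratio are encoded in the distances, whether or not the manifold is flat.

Section 2 sets up the model, and Section 3 states the rigidity theorems. Sections 4 and 5 give examples and variations. Section 6 shows that the number of parameters and the precision cannot be relaxed. The main proofs are in the appendices.

## 2 Distances Between Images

Throughout, $\Theta\subset\mathbb R^d$ is open and connected, 'analytic' means real-analytic, and rigid motions include reflections.

### 2.1 Contours and Scenes

**Definition 2.1** *A **contour** is a closed analytic submanifold $Z\subset\Theta\times\mathbb R^2$ of codimension one, whose projection to $\Theta$ is a surjective submersion with connected fibers $Z_\theta$. A **scene** is a bounded function $I_\theta(x)$ on $\Theta\times\mathbb R^2$ which is locally constant off finitely many distinct contours, vanishes for $x$ outside a fixed disk, and gives different elements of $L^2(\mathbb R^2)$ for different $\theta$.*

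A contour is therefore a regular curve moving analytically with $\theta$. Scenes allow gray levels, corners, transparency and occlusion.

A point where two contours meet is a *junction*. At any other point $b\in Z_\theta$, choose a unit normal $n$. The *contrast* $c$ is the drop in intensity on crossing the curve in the direction $n$. The point is *visible* if $c\ne0$.

### 2.2 Motion of the Edges

When $\theta$ moves with velocity $v$, let $\xi(v)$ be the normal velocity of the curve at $b$. Thus $\xi=\xi(\theta,b)$ is a covector on parameter space. Dots will denote derivatives with respect to arclength along the curve. Up to a constant, the metric of [1, Theorem 3.2], weighted by contrast, is

$$g_\theta(v,v)=\int c^2\,\xi(v)^2\,db .$$

Here $db$ is arclength on the contours.

**Definition 2.2** *A contour has **three degrees of freedom** if, for some $\theta$, the covectors $\xi(\theta,b)$, $b\in Z_\theta$, span a space of dimension at least three. A **blob family** is a scene $I_\theta=1_{B_\theta}$ with a single contour, a simple closed curve $\partial B_\theta$, for which $g$ is everywhere positive definite.*

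Positive definiteness says that no parameter is redundant. So the contour of a blob family has three degrees of freedom whenever $d\ge3$. Independent analytic functions have a Wronskian which is not identically zero. Hence, on any contour with three degrees of freedom, $\xi\wedge\dot\xi\wedge\ddot\xi\neq0$ on a dense open subset.

Our running example is the disk with variable center $z$ and radius $r$. With $s$ denoting arclength,

$$\xi=\cos(s/r)\,dz_1+\sin(s/r)\,dz_2+dr. \tag{2.1}$$

### 2.3 Matching Two Manifolds

Let $\phi_h$ be the Gaussian density with covariance $h^2\,\mathrm{Id}$, and put

$$I^h_\theta=\phi_h\star I_\theta,\qquad D_h(\theta,\tau)=\|I^h_\theta-I^h_\tau\|_{L^2}^2 .$$

We write $D_0$ for the unblurred quantity.

Let $I'$ be a second scene, over $\Theta'\subset\mathbb R^d$, and fix a compact set $K'\subset\Theta'$. Since the images are unlabeled, we must consider arbitrary maps $f:\Theta\to K'$. Define

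$$\operatorname{dis}_h(f)=\sup_{\theta,\tau\in\Theta}\big|D'_h(f(\theta),f(\tau))-D_h(\theta,\tau)\big| .$$

To compare two scenes over the same parameter space, restrict the first to a relatively compact subdomain.

**Definition 2.3** *A **matching** from $I$ to $I'$ consists of resolutions $h_k\downarrow0$ and maps $f_k:\Theta\to K'$ with $\operatorname{dis}_{h_k}(f_k)=o(h_k^{3/2})$. A **limit** of the matching is a locally uniform limit of a subsequence of $(f_k)$.*

Every matching has a limit (Lemma A.3).

## 3 Rigidity

**Theorem 3.1** *Let $B$ and $B'$ be blob families with $d\ge3$ parameters. Any limit $f$ of a matching from $B$ to $B'$ is analytic, and there is a rigid motion $R$ of the plane such that*

$$B'_{f(\theta)}=R\,B_\theta\qquad\text{for all }\theta\in\Theta .$$

*Consequently, either one rigid motion carries all the $B_\theta$ into $\{B'_{\theta'}:\theta'\in K'\}$, or there are $\epsilon,h_0>0$ such that $\operatorname{dis}_h(f)\ge\epsilon h^{3/2}$ for every $h<h_0$ and every map $f:\Theta\to K'$.*

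For scenes we need one more notion. A tilde will mark quantities belonging to a second parameter value $\tau$. A *good tangency* between contours $Z$ and $\tilde Z$ is a point, visible on both $Z_\theta$ and $\tilde Z_\tau$, where these curves are tangent and

$$\kappa\ne\tilde\kappa,\qquad \xi\wedge\dot\xi\wedge\ddot\xi\ne0,\qquad \tilde\xi\wedge\dot{\tilde\xi}\ne0 . \tag{3.1}$$

The curvatures $\kappa,\tilde\kappa$ refer to a common normal. We allow $Z=\tilde Z$.

**Theorem 3.2** *Let $f$ be a limit of a matching from a scene $I$ to a scene $I'$. There is a dense open set $U\subset\Theta$ on which $f$ is analytic, with the following properties.*

*(a) Let $U_0$ be a component of $U$. Let $Z$ be a contour of $I$ with three degrees of freedom and a visible point over $U_0$. Then there are a rigid motion $R$ and a contour $Z'$ of $I'$, visible somewhere, such that*

$$Z'_{f(\theta)}=R\,Z_\theta\qquad\text{for all }\theta\in U_0 .$$

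*(b) Suppose $Z$ and $\tilde Z$ have a good tangency at parameters $\theta,\tau\in U$. Suppose also that the identity is the only rigid motion of the plane carrying $Z$, as a family, onto a contour of $I$. Then the conclusion of (a) holds for $Z$ on the component of $\theta$ and for $\tilde Z$ on the component of $\tau$, with the same $R$.*

Part (b) recovers the relative placement of two objects. Some such hypothesis is needed, since objects which always stay far apart can be displaced separately with an exponentially small change in $D_h$.

### 3.1 The Role of Tangencies

The proofs are in Appendix A. Here we illustrate the mechanism.

A parameter step of size $h$ changes an image on a strip of width about $h$ along its edges. The inner product of two such changes can be computed from four distances. Strips which cross overlap in an area of order $h^2$. Tangent strips overlap in an area of order $h^{3/2}$, with coefficient $|\kappa-\tilde\kappa|^{-1/2}$. So precision $o(h^{3/2})$ reveals the tangencies between different images.

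The difficulty is that a competing scene may have many simultaneous tangencies, and we observe only their sum. In the running example, two internally tangent disks give the coefficient $\sqrt{r\tilde r/|r-\tilde r|}$. Consider two ways of imitating this.

- *Deform the plane.* The tangencies occur at the same parameters, but the normal velocities change. This changes the range of parameters over which the strips overlap.
- *Add a constant $a$ to every radius.* The normal velocities are unchanged, but the coefficient becomes $\sqrt{(r+a)(\tilde r+a)/|r-\tilde r|}$. Its branch point in $r$ has moved from $0$ to $-a$.

We show that in general every tangency differs from the given one in width or in branch point, unless it is a rigid copy. Linear independence then prevents any finite combination of imitations from succeeding.

### 3.2 Calculation of $\kappa$

When different boundary points move differently, reconstruction is explicit. Let $p$ be the $N(0,2)$ density and set $\Psi(a)=\int_0^a\!\int_0^a p(s-t)\,ds\,dt$. For a smooth family of blobs, the proof of Lemma A.2 gives

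$$E_\theta(v):=\lim_{h\to0}h^{-1}D_h(\theta,\theta+hv)=\int c^2\,\Psi(\xi(v))\,db, \tag{3.2}$$

with $c^2=1$. The metric $g$ is proportional to the quadratic term of $E_\theta$. We use the remaining terms as well.

Our conventions are $n=(\cos\varphi,\sin\varphi)$, unit tangent $e=(-\sin\varphi,\cos\varphi)$, and $\kappa=\dot\varphi$.

**Theorem 3.3** *Consider a $C^\infty$ family of blobs over a ball. Suppose that $\xi$ and $\dot\xi$ never vanish, that $b\mapsto\{\xi,-\xi\}$ is one-to-one for each $\theta$, and that $\xi\wedge\dot\xi\wedge\ddot\xi\ne0$ on a dense set. Then the functions $E_\theta$ determine the family, among such families, up to one rigid motion. For any smooth choice of arclength parameter $s$,*

$$\ddot\xi\wedge d_\theta\dot\xi=-\kappa\;\xi\wedge\dot\xi\wedge\ddot\xi, \tag{3.3}$$

*where $d_\theta$ is the exterior derivative at fixed $s$.*

**Proof.** Since $\Psi''=2p$, all Taylor coefficients of $\Psi$ of positive even order are nonzero. Hence $E_\theta$ determines all moments of positive degree of the image of arclength under $\pm\xi$. This measure has compact support avoiding $0$, so it is determined. Its support consists of two disjoint embedded closed curves.

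Choose one of these, with an orientation and a base point, smoothly in $\theta$. The measure supplies the parameter $s$, so we know $\xi(\theta,s)$. The choices amount to selecting a normal, a direction and a starting point on the outline. After reflecting the plane if necessary, they agree with our conventions.

Write the outline as $\gamma(\theta,s)$, with $d_\theta\gamma=\xi n+\eta e$. Differentiating in $s$ gives

$$d_\theta\varphi=\kappa\eta-\dot\xi,\qquad \dot\eta=-\kappa\xi .$$

The normal component of $d_\theta d_\theta\gamma=0$ gives $d_\theta\xi=d_\theta\varphi\wedge\eta=\eta\wedge\dot\xi$. Therefore

$$d_\theta\dot\xi=-\kappa\,\xi\wedge\dot\xi+\eta\wedge\ddot\xi .$$

Wedging with $\ddot\xi$ proves (3.3).

We now know $\kappa$, $\eta\wedge\dot\xi$ and $\eta\wedge\ddot\xi$, and hence $\eta$, on a dense set. By continuity we know them everywhere. Integrating $d\varphi=\kappa\,ds+\kappa\eta-\dot\xi$ and then $d\gamma=\xi n+(ds+\eta)e$ recovers the family. The constants of integration are one rotation and one translation. □

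Substituting (2.1) into (3.3) gives $\kappa=1/r$.

## 4 Simple Examples

### 4.1 Moving a Rigid Object

Let $B$ be an analytic blob other than a disk. Let $\theta=(z,\omega)$ range over a small open set of translations and rotations, and put $B_\theta=\theta B$. If $B$ has 4-fold symmetry about the center of rotation, the argument of [1, Theorem 4.1] gives

$$g=\tfrac12\,\mathrm{length}(\partial B)\,|dz|^2+C_B\,d\omega^2,$$

the cross terms cancelling under a half-turn. All such objects therefore give flat Riemannian manifolds, locally indistinguishable from one another.

The full distances do distinguish them. With or without symmetry, a matching to the poses of another blob $B'$ gives $f(\theta)B'=R\theta B$, so $B'$ is congruent to $B$. Only finitely many rigid motions carry $B'$ onto $B$. By continuity, $f(\theta)=R\theta S$ for a fixed $S$. Pose is thus determined up to the choice of a camera frame and a body frame.

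### 4.2 Morphing and Occlusion

Noncircular ellipses with variable axes and orientation form, locally, a blob family with $d=3$. By Theorem 3.1 the distances determine both axis lengths of each ellipse. They also certify that the shapes are ellipses, since the competitor may be any blob family.

Next take several opaque disks with distinct nonzero gray levels and independently varying centers and radii. They may overlap, provided part of each outline remains visible. Theorem 3.2(a) recovers each moving circle. Because the centers vary independently, no contour is a rigid copy of another or a nontrivial copy of itself. Part (b) therefore applies to their good tangencies.

## 5 Variations

The two theorems of this section are proved in Appendix B.

### 5.1 Finitely Many Digital Images

Let $\mathcal F$ be a class of blob families over $\Theta$, with $d\ge3$. Suppose their outlines have regular one-to-one parametrizations forming a compact subset of $C^\infty(\Theta\times S^1;\mathbb R^2)$. Suppose also that no member has a point common to all of its outlines. Fix a closed ball $K\subset\Theta$ and an unknown $B\in\mathcal F$.

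Let the unknown points $\theta_1,\dots,\theta_N$ be $h^2$-dense in $K$. We observe only numbers $d_{ij}$ satisfying $|d_{ij}-D_h(\theta_i,\theta_j)|\le h^2$. A *fit* is any $\hat B\in\mathcal F$, together with points $\hat\theta_i\in K$, whose squared distances reproduce the $d_{ij}$ to within $h^2$. The truth is one such fit.

**Theorem 5.1** *As $h\to0$, uniformly over the samples, the observations and the fits,*

$$\min_R\ \max_i\ \operatorname{dist}_{\mathrm{Hausdorff}}\big(\hat B_{\hat\theta_i},\,RB_{\theta_i}\big)\longrightarrow0 ,$$

*where $R$ ranges over rigid motions.*

The allowed error covers pixelization. If $w=I_\theta-I_\tau$, the Fourier transform of $(\phi_h\star w)^2$ at frequency $\zeta$ is bounded by $e^{-h^2|\zeta|^2/4}\|w\|^2_{L^2}$. By Poisson summation, sampling the blurred images on a grid of spacing $h/\sqrt{\log(1/h)}$ therefore computes $D_h$ with error $O(h^{\pi^2})$.

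### 5.2 Shaded Objects

A *shading* of a blob family is a bounded function $I_\theta(x)$ which vanishes outside a fixed disk, is $C^1$ off the contour, and satisfies two conditions.

- Locally uniformly in $\theta$, we have $|\nabla_{\theta,x}I|\le C\operatorname{dist}(x,\partial B_\theta)^{-1/2}$.
- The contrast at $b$ is a nowhere-zero analytic function $c(b,n)$ of position and outward normal alone.

For example, view orthographically a convex analytic solid of positive curvature against a background of intensity zero. Suppose its brightness is a positive analytic function of the surface normal. Along the outline, the surface normal equals $n$, which gives the second condition. The projection has a fold there, which gives the first.

**Theorem 5.2** *Theorem 3.1 remains true when the distances are computed from arbitrary shadings of $B$ and $B'$.*

## 6 Failures

### 6.1 Too Few Parameters: Translation

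Let $B$ be an analytic blob with no symmetry. The families $B+\theta$ and $-B+\theta$ have the same $D_h$ for every $h$, because $1_B$ and $1_{-B}$ have the same Fourier modulus. The only rigid motion taking $B+\theta$ to $-B+\theta$ is $x\mapsto2\theta-x$, which depends on $\theta$. This familiar ambiguity of the covariogram shows that Theorems 3.1 and 3.2(a) fail with two degrees of freedom.

### 6.2 Too Little Precision: Three Objects

**Theorem 6.1** *There are two scenes with $d=3$ for which $\operatorname{dis}_h(\mathrm{id})=O(h^{3/2})$, although the first has a visible contour with three degrees of freedom, none of whose curves is congruent to a curve of the second.*

**Proof.** Let $\theta=(z,r)$ range over a small neighborhood of $\{|z|\le1/4,\ 3\le r\le3.5\}$. Let $C_r$ be the disk with center $z$ and radius $r$, and put $A=\operatorname{diag}(2,1/2)$. Each scene has three objects, shifted into well-separated regions:

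| Intensity | $1$ | $1$ | $\sqrt2$ |
|---|---|---|---|
| Scene $I$ | $C_{r-1}$ | $C_{r+1}$ | $AC_r$ |
| Scene $I'$ | $AC_{r-1}$ | $AC_{r+1}$ | $C_r$ |

No circle occurring in $I$ has the radius of a circle occurring in $I'$. It remains to estimate the distortion.

Fix $\rho$. Let $S_m(y)$ be the area of intersection of two disks with radii $m\pm\rho/2$ whose centers differ by $y$. The length of their common chord gives, for $0<|y|<2m$,

$$\nabla S_m(y)=-\frac{y}{|y|^2}\sqrt{(|y|^2-\rho^2)_+}\,\sqrt{4m^2-|y|^2}.$$

Put $T=S_{m-1}+S_{m+1}-2S_m$. The second difference in $m$ of the last square root vanishes at $y=0$. On $|y|\le2$ it equals $|y|^2$ times a smooth function. Hence $\nabla T$ is Hölder continuous with exponent $1/2$ there, uniformly over the relevant $m$ and $\rho$.

Given $\theta$ and $\tau$, let $y$ be the difference of their centers, $m$ their mean radius and $\rho$ the difference of their radii. Let $Y$ have density $\phi_h\star\phi_h$. Since $\det A=1$, up to exponentially small cross terms,

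$$\langle I^h_\theta,I^h_\tau\rangle-\langle I'^h_\theta,I'^h_\tau\rangle=\mathbb E\,T(y+Y)-\mathbb E\,T(y+A^{-1}Y).$$

As $Y$ has mean zero, both expectations equal $T(y)+O(h^{3/2})$. Squared distances are linear combinations of these inner products. □

## 7 Conclusion

With three or more parameters, the distances within a manifold of analytic shapes determine the shapes and their articulation. When Isomap fails on such a family, the missing information is present in its input and is lost in passing to geodesic distance.

Several questions remain. Theorem 5.1 gives neither a rate nor an efficient algorithm. Our sharpness example uses three objects, and we do not know the best exponent for a single blob. Moving textures and changing illumination are not covered.

## A Proof of Theorems 3.1 and 3.2

**Notation.** Put $\psi_h=\phi_h\star\phi_h$, so that $\psi_h(x)=h^{-2}p(x_1/h)p(x_2/h)$. We consider curves only in a bounded neighborhood of the disk supporting the images. Near given parameter values, cover this disk by finitely many small rectangles, in each of which every contour is absent or is a graph $y=q(\theta,u)$ over a common axis. Then $d_\theta q=\pm(1+q_u^2)^{1/2}\xi$. A contour is *moving* if $\xi\not\equiv0$ on it.

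We use a standard consequence of the Weierstrass preparation theorem.

> **(W)** Let $Y$ be a connected analytic manifold, and let $\chi(y,u)\not\equiv0$ be analytic near $Y\times[a,b]$. For $y_0$ in a dense open set, $\chi(y_0,\cdot)$ has finitely many zeros in $[a,b]$. Near each of them, $\chi$ equals $(u-u(y))^m$ times a nonvanishing analytic function, with $u(y)$ analytic.

It follows by restricting to where the number of distinct complex roots of each Weierstrass polynomial is locally constant.

Call $\theta$ *regular* if, near $\theta$, the following hold: the junctions are finite in number and move analytically without merging or splitting; $\xi$ has isolated zeros along each moving curve; and $g$ is positive definite.

The first two conditions hold on a dense open set. To see this, apply (W) in each rectangle to the product of the differences of the graph functions and of the functions $|d_\theta q|^2$ for moving contours. On that set $g$ is analytic, being a sum of analytic integrals over arcs with analytic endpoints. If $g$ were degenerate on an open subset, then $I_\theta$ would be constant along an integral curve of a local vector field in its kernel, contrary to Definition 2.1. So the regular set is open and dense. For a blob family it is all of $\Theta$.

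At regular parameters, $\partial_vI_\theta$ is the measure $c\,\xi(v)\,db$. The calculation of [1, Lemmas A.1–A.3], applied arc by arc at two parameter values, gives

$$\Gamma_h(\theta,\tau;v,w):=\langle\partial_vI^h_\theta,\partial_wI^h_\tau\rangle=\iint c\,\xi(v)\;\tilde c\,\tilde\xi(w)\;\psi_h(b-\tilde b)\,db\,d\tilde b. \tag{A.1}$$

Define $Q_h(\theta,\tau;v,w)=\langle I^h_{\theta+hv}-I^h_\theta,\ I^h_{\tau+hw}-I^h_\tau\rangle$. Then

$$Q_h=h^2\int_0^1\!\!\int_0^1\Gamma_h(\theta+shv,\tau+thw;v,w)\,ds\,dt \tag{A.2}$$

and

$$2Q_h=D_h(\theta+hv,\tau)+D_h(\theta,\tau+hw)-D_h(\theta,\tau)-D_h(\theta+hv,\tau+hw). \tag{A.3}$$

### A.1 Regularity of a Matching

**Lemma A.1** *On compact sets of parameters, $|D_h-D_0|\le Ch$, and $D_h$ is Lipschitz uniformly in $h\ge0$.*

**Proof.** The images are bounded and their contours have bounded length and speed. Hence $\|I_\theta-I_\tau\|_{L^1}\le C|\theta-\tau|$ and $\|I_\theta(\cdot-y)-I_\theta\|_{L^1}\le C|y|$. Both claims follow from $D_h=\langle I_\theta-I_\tau,\psi_h\star(I_\theta-I_\tau)\rangle$. □

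Let $E_\theta$ be the integral in (3.2), and put $F_\theta(v)=\int c^2|\xi(v)|\,db$. At a regular $\theta$, the function $F_\theta$ is a norm and $E_\theta$ vanishes only at $0$. The behavior of $\Psi$ gives

$$E_\theta(v)\sim p(0)\,g_\theta(v,v)\quad(v\to0),\qquad E_\theta(v)\sim F_\theta(v)\quad(v\to\infty). \tag{A.4}$$

**Lemma A.2** *Let $\theta$ be regular, and let $\theta_k\to\theta$, $v_k\to v$, $h_k\to0^+$. Then*

$$h_k^{-1}D_0(\theta_k,\theta_k+h_kv_k)\to F_\theta(v),\qquad h_k^{-1}D_{h_k}(\theta_k,\theta_k+h_kv_k)\to E_\theta(v).$$

**Proof.** Write $h=h_k$. Outside $\epsilon$-neighborhoods of the junctions, the two unblurred images differ by $\pm c$ on strips of width $h|\xi(v)|+o(h)$. The neighborhoods contribute $O(\epsilon h)$. This proves the first limit.

For the second, use (A.1) and (A.2) with equal arguments. The integral $h\int\psi_h(b-\tilde b)\,d\tilde b$ is uniformly bounded. At a point $b$ which is not a junction, only the displaced copy of its own arc contributes in the limit. That copy lies at normal distance $h(s-t)\xi(v)+o(h)$, so the integral tends to $p((s-t)\xi(v))$. Dominated convergence finishes the proof. □

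**Lemma A.3** *Every matching has a limit $f$. Pass to a subsequence converging to $f$, and let $U$ be the set of $\theta$ such that $\theta$ is regular for $I$ and $f(\theta)$ is regular for $I'$. Then $U$ is open and dense, and $f$ is an analytic isometry from $(U,g)$ onto an open subset of $(\Theta',g')$. Moreover, if $\theta_k\to\theta\in U$, every subsequence of*

$$L_k(v)=h_k^{-1}\big(f_k(\theta_k+h_kv)-f_k(\theta_k)\big)$$

*has a further subsequence converging locally uniformly to a linear isometry $L$ from $g_\theta$ to $g'_{f(\theta)}$.*

**Proof.** By Lemma A.1, $D_0'(f_k(\theta),f_k(\tau))\to D_0(\theta,\tau)$ locally uniformly. Since $\sqrt{D_0'}$ is a continuous metric on the compact set $K'$, the $f_k$ are asymptotically equicontinuous. The Arzelà–Ascoli argument gives a continuous limit $f$ preserving $D_0$. This map is injective, hence open by invariance of domain. So $U$ is open and dense.

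Near regular parameters, Lemma A.2 shows that $D_0$ and $D_0'$ are comparable to Euclidean distance. Thus $f$ is locally bi-Lipschitz on $U$, and by Lemma A.1 the $L_k$ are bounded on bounded sets for large $k$.

Suppose $v_k\to v$, $w_k\to w$, $L_kv_k\to a$ and $L_kw_k\to a^*$. Lemma A.2 gives $E'(a-a^*)=E(v-w)$, where $E=E_\theta$ and $E'=E'_{f(\theta)}$. Taking $v=w$ shows that the $L_k$ are asymptotically equicontinuous. A subsequence therefore converges to a continuous $L$ with

$$E'(Lv-Lw)=E(v-w),\qquad L0=0 .$$

Such a map is injective and proper, hence a homeomorphism of $\mathbb R^d$. By the first part of (A.4), it and its inverse preserve lengths for $g_\theta$ and $g'_{f(\theta)}$. So $L$ is a linear isometry. The second part of (A.4) gives $F'(Lv)=F(v)$.

The sequence $\theta_k$ was arbitrary. Hence, uniformly on compact subsets of $U$, the map $f_k$ changes the Riemannian length of a step of size at most $h_k$ by $o(h_k)$. Cutting a segment into $O(1/h_k)$ steps shows that $Df$ does not increase Riemannian length, wherever it exists.

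At such a point Lemma A.2 also gives $F'(Df\,v)=F(v)$. So $L^{-1}Df$ preserves the norm $F$ and has determinant $\pm1$. A linear map which increases no $g$-length and has determinant $\pm1$ is $g$-orthogonal. Thus $Df$ is an isometry almost everywhere, and the locally bi-Lipschitz map $f$ locally preserves Riemannian distance.

By the Myers–Steenrod theorem [12], a distance-preserving homeomorphism of Riemannian manifolds is a smooth isometry. It is then linear in normal coordinates. Since $g$ and $g'$ are analytic, so is $f$. □

From now on we relabel $f(U)$ by $U$. Both scenes are then defined over $U$, with $f=\mathrm{id}$ and $g'=g$.

### A.2 The Hypersurface of Tangent Pairs

Fix a good tangency of $I$ with parameters in $U$. Write its curves as graphs $q(\theta,u)$ and $\tilde q(\tau,u)$. By (3.1), at fixed $u$ the maps

$$\theta\mapsto(q,q_u,q_{uu}),\qquad \tau\mapsto(\tilde q,\tilde q_u)$$

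are submersions. Since $\kappa\ne\tilde\kappa$, the equation $q_u=\tilde q_u$ can be solved for $u$. The equation $q=\tilde q$ then defines an analytic hypersurface $\Sigma\subset U\times U$, with tangent space $\{(v,w):\xi(v)=\tilde\xi(w)\}$.

The point of tangency $x$ and its normal angle $\varphi$ are analytic functions on $\Sigma$. The submersions give three properties.

- **(S1)** $\Sigma$ projects submersively to each factor.
- **(S2)** Holding either parameter fixed, we can slide $x$ with nonzero speed along the corresponding curve.
- **(S3)** $(x,\varphi)$ is a submersion from $\Sigma$ to $\mathbb R^2\times S^1$. Holding $x$, $\varphi$ and $\tau$ fixed, we can vary $\kappa$ over an interval.

To *shrink* $\Sigma$ will mean to replace it by a nonempty connected open subset, not necessarily containing the original point.

Other tangencies may persist along $\Sigma$, in either scene. A *contact* $j$ consists of two moving contours of one scene, possibly equal, and an analytic map $x_j:\Sigma\to\mathbb R^2$ at which the first curve, taken at $\theta$, is tangent to the second, taken at $\tau$. We attach the index $j$ to all quantities at this point. The original contact has index $0$, usually omitted. Define one-forms on $\Sigma$ by

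$$\alpha_j=\langle n_j,dx_j\rangle,\qquad \beta_j=\langle e_j,dx_j\rangle,\qquad\text{so that}\quad d\alpha_j=d\varphi_j\wedge\beta_j .$$

Here $\alpha_j$ is the pullback of the classical form on the contact elements of the plane [13, Appendix 4]. Put $V=\ker\xi\times\{0\}$ and $W=\{0\}\times\ker\tilde\xi$. These are the directions in $\Sigma$ along which only $\theta$, or only $\tau$, varies.

**Lemma A.4** *For each contact there is an analytic function $\lambda_j$ such that $(\xi_j,\tilde\xi_j)=\lambda_j(\xi,\tilde\xi)$ and $\alpha_j=\lambda_j\alpha$. For $X\in V$ and $Y\in W$,*

$$(\tilde\kappa_j-\kappa_j)\,\beta_j(X)\beta_j(Y)=\lambda_j\,(\tilde\kappa-\kappa)\,\beta(X)\beta(Y). \tag{A.5}$$

*Moreover, a smooth function on $\Sigma$ whose differential vanishes on $V$ and $W$ is constant.*

**Proof.** The point $x_j$ stays on both curves, so $\alpha_j(v,w)=\xi_j(v)=\tilde\xi_j(w)$ on $T\Sigma$. Thus $(\xi_j,-\tilde\xi_j)$ annihilates $T\Sigma$. This gives $\lambda_j$, and also shows that $\ker\alpha=V\oplus W$.

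Along $W$ the point slides on a fixed curve of curvature $\kappa_j$, and along $V$ on one of curvature $\tilde\kappa_j$. Hence

$$d\varphi_j=\kappa_j\beta_j\ \text{ on }W,\qquad d\varphi_j=\tilde\kappa_j\beta_j\ \text{ on }V. \tag{A.6}$$

The left side of (A.5) is therefore $d\alpha_j(X,Y)$, which equals $\lambda_j\,d\alpha(X,Y)$.

Finally, suppose $dP$ vanishes on $V$ and $W$. Then $dP=\rho\alpha$ for some function $\rho$, and $0=ddP(X,Y)=\rho\,d\alpha(X,Y)$. By (S2), $\beta$ is nonzero on both $V$ and $W$. So $d\alpha(X,Y)\ne0$ for suitable $X,Y$, and $\rho=0$. □

For two curves in a common rectangle, write $\chi=q(\theta,u)-\tilde q(\tau,u)$ for the gap between them.

**Lemma A.5** *After shrinking $\Sigma$, the following holds in each scene. For $(\theta,\tau)\in\Sigma$, the moving curves at $\theta$ meet those at $\tau$ in finitely many points. Each meeting is a transversal crossing or belongs to one of finitely many contacts. Each contact is of one of two kinds.*

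- ***Active:** $\lambda_j\ne0$, $\kappa_j\ne\tilde\kappa_j$, and $x_j$ is not a junction of either image.*
- ***Pinned:** $x_j$ is constant and lies on its curves for all nearby parameters. Near $x_j$ we have $|d_\theta q|\le C|\chi|$, for nearby parameter pairs both on and off $\Sigma$.*

**Proof.** Suppose first that a gap $\chi$ vanishes identically on $\Sigma$ times an interval. Each fixed $u$ then defines a contact with $\kappa_j=\tilde\kappa_j$. By (A.5), $\lambda_j=0$. The normal velocity thus vanishes along an arc of a moving curve, contradicting regularity.

So (W) applies to every gap. After shrinking, the intersections move analytically with constant multiplicities, and each $\lambda_j$ is either nowhere zero or identically zero.

If $\lambda_j\ne0$, then (A.5) shows that $\kappa_j\ne\tilde\kappa_j$ and that $\beta_j$ is nonzero on both $V$ and $W$. Along $W$, the point $x_j$ moves while the finitely many junctions at $\theta$ stay fixed. So we can shrink $\Sigma$ to avoid them. The junctions at $\tau$ are avoided in the same way, using $V$.

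If $\lambda_j\equiv0$, then $x_j$ is an isolated zero of the normal velocity on each of its curves. It is therefore stationary along $W$ and along $V$, hence constant by Lemma A.4. Let $u_j$ be its abscissa and $m$ the multiplicity. For $i<m$,

$$\partial_u^iq(\theta,u_j)=\partial_u^i\tilde q(\tau,u_j)\qquad\text{on }\Sigma .$$

By Lemma A.4 again, both sides are constant on $\Sigma$. By (S1) they are constant for all nearby $\theta$ and $\tau$. In a full neighborhood, it follows that $|\chi|\asymp|u-u_j|^m$ and $d_\theta q=O(|u-u_j|^m)$. □

### A.3 What the Distances Measure

Orient each active contact so that $\tilde\kappa_j>\kappa_j$, and define

$$A_j=\frac{c_j\tilde c_j}{|\tilde\kappa_j-\kappa_j|^{1/2}},\qquad G(t)=\int_{\mathbb R}p(t+u^2/2)\,du,\qquad G(\pm\infty)=0 .$$

Given $(\theta,\tau)\in\Sigma$, use graph coordinates at $x_j$ in which $n_j$ points upward. For nearby parameter pairs, let $\delta_j$ be the local minimum value of the gap. At $(\theta,\tau)$ we have $\delta_j=0$ and $d\delta_j(v,w)=\xi_j(v)-\tilde\xi_j(w)$.

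**Lemma A.6** *Let $(\theta_k,\tau_k)\to(\theta,\tau)\in\Sigma$, $v_k\to v$, $w_k\to w$ and $h_k\to0^+$. Suppose that $\delta_j(\theta_k,\tau_k)/h_k\to\mu_j\in[-\infty,\infty]$ for each active contact. Then, in either scene,*

$$h_k^{-3/2}Q_{h_k}(\theta_k,\tau_k;v_k,w_k)\longrightarrow\sum_{j\ \mathrm{active}}A_j\int_0^{\xi_j(v)}\!\!\int_0^{\tilde\xi_j(w)}G(\mu_j+s-t)\,dt\,ds . \tag{A.7}$$

**Proof.** Write $h=h_k$. By (A.2), we need the limit of $h^{1/2}\Gamma_h$ at $(\theta_k+shv_k,\tau_k+thw_k)$, with a bound uniform in $s,t\in[0,1]$.

Only moving contours contribute to (A.1). Away from the intersections of the limiting curves, the integrand is exponentially small. Near an intersection,

$$|b-\tilde b|^2\ge C^{-1}\big((u-\tilde u)^2+\chi(u)^2\big).$$

Integrating in $\tilde u$ bounds the local contribution to $\Gamma_h$ by

$$C\int|d_\theta q|\;h^{-1}e^{-\chi(u)^2/(Ch^2)}\,du . \tag{A.8}$$

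At a crossing this is $O(1)$, because $|\chi_u|$ is bounded below. At a pinned contact it is $O(1)$, because $|d_\theta q|\le C|\chi|$.

At an active contact, the Morse lemma with parameters writes $\chi=\delta_j+z^2/2$. So $h^{1/2}$ times (A.8) is at most

$$C\int e^{-(\delta_j/h+z^2/2)^2/C}\,dz .$$

This is uniformly bounded, and it tends to zero when $|\delta_j/h|\to\infty$.

For finite $\mu_j$, substitute $u=u_*+h^{1/2}y$ and $\tilde u=u+hz$ in (A.1), where $u_*$ minimizes the gap. Then

$$\chi(u)/h\to\mu_j+s\,\xi_j(v)-t\,\tilde\xi_j(w)+\tfrac12(\tilde\kappa_j-\kappa_j)y^2 ,$$

and the slopes of both curves tend to zero. By dominated convergence, the local part of $h^{1/2}\Gamma_h$ tends to

$$A_j\,\xi_j(v)\,\tilde\xi_j(w)\,G\big(\mu_j+s\,\xi_j(v)-t\,\tilde\xi_j(w)\big).$$

Integrating in $s$ and $t$ gives (A.7). □

Shrink $\Sigma$ so that each $\lambda_j$ is identically $1$, identically $-1$, or never $\pm1$. Let $J$ be the set of contacts of $I$ with $\lambda_j\equiv1$. It contains $0$.

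**Lemma A.7** *After a further shrinking, there are a fixed sign and a set $S$ of contacts of $I'$, each with $|\lambda_j|\equiv1$, such that*

$$\sum_{j\in J}A_j=\pm\sum_{j\in S}A_j\qquad\text{on }\Sigma. \tag{A.9}$$

**Proof.** We first show that the functions $G(\lambda t+\mu)$, for distinct real pairs $(\lambda,\mu)$ with $\lambda\ne0$, are linearly independent over $\mathbb R$. Since $G(t)=\int_0^\infty p(t+y)\sqrt{2/y}\,dy$, their Fourier transforms for $\omega>0$ are

$$\sqrt{\frac{2\pi}{|\lambda|\omega}}\;e^{i\pi\operatorname{sgn}(\lambda)/4}\,\exp\Big(\frac{i\mu\omega}{\lambda}-\frac{\omega^2}{\lambda^2}\Big).$$

Exponentials of distinct polynomials without constant term are linearly independent. Only $(\lambda,\mu)$ and $(-\lambda,-\mu)$ share a polynomial, and their prefactors $e^{\pm i\pi/4}$ are independent over $\mathbb R$.

Now fix $(\theta,\tau)\in\Sigma$. Choose a subsequence along which Lemma A.3 gives isometries $L$ at $\theta$ and $\tilde L$ at $\tau$. We may also assume that $\delta_j(f_k(\theta),f_k(\tau))/h_k\to\mu_j\in[-\infty,\infty]$ for each active contact of $I'$.

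Apply Lemma A.6 to $I$ at $(\theta,\tau)$, and to $I'$ at $(f_k(\theta),f_k(\tau))$ with the matched increments. By (A.3) and the definition of a matching, the two limits agree for all $v,w$. Differentiating this identity in $v$ and $w$ at $w=0$ gives

$$H(\xi(v))\;\xi\otimes\tilde\xi=H^*(\xi(Lv))\;(\xi L)\otimes(\tilde\xi\tilde L),$$

where

$$H(t)=\sum_{\text{active in }I}A_j\lambda_j^2\,G(\lambda_jt),\qquad H^*(t)=\sum_{\text{active in }I'}A_j\lambda_j^2\,G(\lambda_jt+\mu_j).$$

If $H\equiv0$, linear independence gives (A.9) at our point, with $S$ empty. Otherwise $\xi L$ is proportional to $\xi$, and $\tilde\xi\tilde L$ to $\tilde\xi$. The factors are $\pm1$, because $L$ and $\tilde L$ are orthogonal. So $H(t)=\pm H^*(\pm t)$ for some choice of the two signs. Comparing coefficients of $G(t)$ again gives (A.9) at our point.

There are finitely many choices of $S$ and of the sign. Each makes (A.9) true on a closed subset of $\Sigma$, and these subsets cover $\Sigma$. One of them has nonempty interior. □

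### A.4 Extracting a Rigid Motion

Call a contact *rigid* if $x_j=R_jx$ on $\Sigma$ for a fixed rigid motion $R_j$.

**Lemma A.8** *After a further shrinking,*

$$\sum_{j\in J,\ j\ \mathrm{rigid}}c_j\tilde c_j=\pm\sum_{j\in S,\ j\ \mathrm{rigid}}c_j\tilde c_j . \tag{A.10}$$

**Proof.** Let $j\in J\cup S$. Reversing $n_j$ if necessary, which changes neither $A_j$ nor $c_j\tilde c_j$, we have $\alpha_j=\alpha$. Hence $d\varphi_j\wedge\beta_j=d\varphi\wedge\beta$.

By (S3), the forms $\alpha,\beta,d\varphi$ are independent. It follows that $\beta_j$ and $d\varphi_j$ lie in the span of $\beta$ and $d\varphi$. So $dx_j$ and $d\varphi_j$ vanish on the fibers of $(x,\varphi)$. After shrinking, $x_j$ and $\varphi_j$ are functions of $(x,\varphi)$ alone, and so are the coefficients in

$$\beta_j=a_j\beta+r_j\,d\varphi .$$

We may assume that each $r_j$ is identically zero or nowhere zero.

If $j$ is rigid, then $r_j\equiv0$. Conversely, suppose $r_j\equiv0$. Then $dx_j=\alpha\,n_j+a_j\beta\,e_j$ has no $d\varphi$ component. So locally $x_j=R_j(x)$ for a map $R_j$ satisfying $DR_j(x)\,n=n_j$. At fixed $x$, the normal $n$ ranges over an arc of the unit circle, and $DR_j(x)$ preserves the length of all these vectors. Hence $DR_j(x)$ is orthogonal for every $x$. Therefore $R_j$ is a rigid motion and $|a_j|=1$.

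For all $j\in J\cup S$, equations (A.5) and (A.6) give

$$(\tilde\kappa_j-\kappa_j)(a_j+r_j\kappa)(a_j+r_j\tilde\kappa)=\tilde\kappa-\kappa .$$

In particular none of the factors vanishes, and

$$|\tilde\kappa-\kappa|^{1/2}A_j=c_j\tilde c_j\,|a_j+r_j\kappa|^{1/2}\,|a_j+r_j\tilde\kappa|^{1/2}. \tag{A.11}$$

Insert this in (A.9). Using (S3), hold $x$, $\varphi$ and $\tau$ fixed and vary $\kappa$ over an interval. Everything on the right of (A.11) except $\kappa$ stays constant. A rigid contact contributes the constant $c_j\tilde c_j$. Any other contact contributes a constant multiple of $|\kappa+a_j/r_j|^{1/2}$.

The constant function and square roots with distinct branch points are linearly independent, as one sees by continuing a relation around each branch point. The constant terms on the two sides therefore agree, which is (A.10). □

Suppose now that the left side of (A.10) is nonzero. Then $I'$ has a rigid contact $x_j=Rx$ at which both curves are visible. By (S1) and (S2), the points $(\theta,x)$ fill an open piece of $Z$. So $RZ$ shares an open piece with a contour $Z'$ of $I'$.

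Over a component of $U$, both are closed connected analytic hypersurfaces, so they coincide. The same argument applies to $\tilde Z$, with the same $R$. It remains to show that the left side of (A.10) is nonzero.

**Proof of Theorem 3.2(b).** By the same continuation argument, a rigid contact in $J$ gives a motion carrying $Z$ onto a contour of $I$. This motion must be the identity. Since $x$ is not a junction of either image, the contact is $j=0$. The left side of (A.10) is thus $c\tilde c\ne0$. □

**Proof of Theorem 3.2(a).** Choose $\theta_0\in U_0$ and a visible point $x_0\in Z_{\theta_0}$ where $\xi\wedge\dot\xi\wedge\ddot\xi\ne0$. The contours of $I_{\theta_0}$ have only finitely many velocity covectors at junctions. Since $\dot\xi\ne0$, we can move $x_0$ slightly so that none of these equals $\pm\xi(\theta_0,x_0)$.

The map $\theta\mapsto(q,q_u,q_{uu})$ is a submersion at this point. Hence there are $\tau_0$ arbitrarily close to $\theta_0$ for which $Z_{\tau_0}$ passes through $x_0$ with the same tangent and a different curvature. This is a good tangency of $Z$ with itself.

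We claim that $c_j=\tilde c_j$ for all $j\in J$, provided $\tau_0$ is close enough to $\theta_0$ and the initial $\Sigma$ is small enough. Otherwise take a sequence of exceptions, with $(\theta,\tau,x)\to(\theta_0,\theta_0,x_0)$. Pass to a subsequence with a fixed pair of contours and with $x_j\to x_*$.

Both contours pass through $x_*$ at $\theta_0$. Since $\xi_j=\xi$, the first has velocity covector $\pm\xi(\theta_0,x_0)$ there. So $x_*$ is not a junction. The two contours are then equal, and their contrast is constant near $(\theta_0,x_*)$. This contradicts $c_j\ne\tilde c_j$.

The left side of (A.10) is therefore a sum of squares which includes $c^2>0$. □

**Proof of Theorem 3.1.** For blob families $U=\Theta$. Part (a) gives $\partial B'_{f(\theta)}=R\,\partial B_\theta$ for all $\theta$, and hence equality of the enclosed regions. If the stated lower bound on distortion fails, then a matching exists, and the first alternative follows. □

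## B Proof of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** Suppose the error stays bounded below along a sequence $h_k\to0$, with fits $\hat B^k$. By compactness we may assume $\hat B^k\to B'\in\mathcal F$. For $\theta\in K$, let $f_k(\theta)=\hat\theta_i$, where $\theta_i$ is a nearest sample point. By Lemma A.1, the distortion of $f_k$ from $B$ to $\hat B^k$ is $O(h_k^2)$.

We apply Appendix A on the interior of $K$, using $\hat B^k$ at stage $k$ and taking the contacts from the limit $B'$. The constants in Lemma A.1 are uniform along the sequence. The limits in Lemma A.2 use only smooth convergence of the curves and their velocities. The same is true of the estimates at crossings and active contacts in Lemma A.6, when $\delta_j$ is computed from $\hat B^k$.

Only the estimate at pinned contacts could be affected by the perturbation. But a pinned contact of $B'$ would give a point lying on $\partial B'_\theta$ for an open set of $\theta$, hence for all $\theta$ by analyticity. This was excluded.

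Thus a subsequence of $f_k$ converges uniformly on $K$ to a map $f$ with $B'_{f(\theta)}=RB_\theta$ in the interior, and by continuity on all of $K$. The error tends to zero along this subsequence, a contradiction. □

**Proof of Theorem 5.2.** We check the places where Appendix A uses piecewise constancy. The gradient bound is integrable, so Lemma A.1 holds. The metric $g$, now weighted by $c(b,n)^2$, is analytic and positive definite.

The gradient bound also makes the image Hölder continuous up to the contour from each side. Consider the pixels not crossed by the outline during a step of size $h$. There the change in the image has $L^1$ norm $O(h)$ and supremum $o(1)$. These pixels contribute $o(h)$ to $D_0$, so the first limit in Lemma A.2 is unchanged.

The derivative $\partial_vI_\theta$ acquires an absolutely continuous part. After blurring, this part is bounded by $C(h+\operatorname{dist}(x,\partial B_\theta))^{-1/2}$ and decays rapidly outside the disk. The resulting extra terms in $\Gamma_h$ are at most

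$$C\log(1/h)+C\int_{\partial B_\theta}\big(h+\operatorname{dist}(b,\partial B_\tau)\big)^{-1/2}db,$$

plus the same expression with $\theta$ and $\tau$ exchanged. This is always $O(h^{-1/2})$, which is negligible in Lemma A.2. When the limiting curves meet in a finite set, dominated convergence shows that it is $o(h^{-1/2})$, which is negligible in Lemma A.6.

In Lemma A.8, the contrasts are functions of $(x_j,n_j)$, and hence of $(x,\varphi)$. They therefore stay constant while $\kappa$ varies. Finally, at a contact between nearby outlines the two outward normals agree, so $c_j=\tilde c_j$. The rest of the proof is unchanged. □

## References

[1] D. L. Donoho and C. Grimes, "Image manifolds which are isometric to Euclidean space," *Journal of Mathematical Imaging and Vision*, vol. 23, no. 1, pp. 5–24, 2005.

[2] J. B. Tenenbaum, V. de Silva, and J. C. Langford, "A global geometric framework for nonlinear dimensionality reduction," *Science*, vol. 290, pp. 2319–2323, 2000.

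[3] S. T. Roweis and L. K. Saul, "Nonlinear dimensionality reduction by locally linear embedding," *Science*, vol. 290, pp. 2323–2326, 2000.

[4] D. L. Donoho and C. Grimes, "Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data," *Proceedings of the National Academy of Sciences*, vol. 100, pp. 5591–5596, 2003.

[5] G. Bianchi, F. Segala, and A. Volčič, "The solution of the covariogram problem for plane $\mathcal C^2_+$ convex bodies," *Journal of Differential Geometry*, vol. 60, pp. 177–198, 2002.

[6] G. Averkov and G. Bianchi, "Confirmation of Matheron's conjecture on the covariogram of a planar convex body," *Journal of the European Mathematical Society*, vol. 11, pp. 1187–1202, 2009.

[7] G. Bianchi, "The covariogram and Fourier–Laplace transform in $\mathbb C^n$," *Proceedings of the London Mathematical Society*, vol. 113, pp. 1–23, 2016. Numbering as in arXiv:1312.7816.

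[8] M. B. Wakin, D. L. Donoho, H. Choi, and R. G. Baraniuk, "The multiscale structure of non-differentiable image manifolds," in *Wavelets XI*, Proceedings of SPIE, vol. 5914, 59141B, 2005.

[9] B. Beaudett, S. Liang, and A. Srivastava, "Investigating image manifolds of 3D objects: Learning, shape analysis, and comparisons," arXiv:2503.06773, 2025.

[10] N. Le Roux, Y. Bengio, P. Lamblin, M. Joliveau, and B. Kégl, "Learning the 2-D topology of images," in *Advances in Neural Information Processing Systems 20*, 2007.

[11] O. Efe and A. Ozakin, "Blind recovery of latent domains via unsupervised symmetry discovery," arXiv:2606.17782, 2026.

[12] S. B. Myers and N. E. Steenrod, "The group of isometries of a Riemannian manifold," *Annals of Mathematics*, vol. 40, pp. 400–416, 1939.

[13] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer, 1989.
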